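# Cycles and Chaos in Repeated A/B Tests for Multi-Item Inventory Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that adopts every demand forecast that wins its A/B test may expect to be climbing some objective, even if the tests are biased. We examine this expectation in the capacitated lost-sales model of Chen, Bai, Zheng and Si (2025). Demand is stationary and bounded away from zero, and forecasts lie in the range where capacity binds and stock levels are affine in the forecast. A challenger wins when the expected inverse-probability-weighted estimate is positive.

Switchback designs always rank forecasts by a single score. With at least six items and uniform demand of known width, every other design is *chaotic* for almost all costs and widths: arbitrarily small winning revisions lead from any forecast in the range to any other, apart from a lower-dimensional exceptional set. With at least five items, item-level and pairwise randomization are chaotic for all smooth demand outside an explicit degenerate family. Under uniform demand of known width, an equal split, tight capacity and bounded parameters, we determine the number of launches needed up to constant factors. For heterogeneous items it is bounded under pairwise randomization and linear in the number of items under item-level randomization.

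## 1 Introduction

Firms rarely run just one experiment. A challenger is tested against the incumbent, the winner becomes the next control, and the reported lifts are added up as a record of progress. Without interference this practice is sound in expectation, because each lift is the difference between the values of two policies.

Inventory systems have interference of two kinds: items compete for space, and leftover stock passes from one period to the next. Chen et al. (2025) analyze the resulting bias when two demand forecasts are compared by a switchback (SW), by item-level randomization (IR), or by pairwise randomization (PR) of item–period cells. They recommend IR or PR, depending on the regime, and advise caution with SW.

Their analysis concerns a single test. We ask what happens over a sequence of tests: **is there any objective that the winning forecasts are climbing?** If so, bias only distorts the objective, and the distortion can be studied and bounded. If not, the outcome may be decided by the order in which challengers are proposed.

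We work with stationary demand and binding capacity (Assumption 1), and we judge a test by its expected estimate. Our contributions are as follows.

1. **Only switchbacks are safe from cycles.** Switchbacks rank forecasts by one score. Take any other design, at least six items, and the uniform-demand model of Chen et al. For almost all parameters, small winning revisions connect any two forecasts outside a set of codimension at least four (Theorem 1). The firm can then be led from a good forecast to a poor one, or around a cycle that reports unlimited gains.

2. **IR and PR are chaotic for all but degenerate demand.** With at least five items and smooth demand, the same conclusion holds unless the demand distributions all solve one differential equation (Theorem 2). One item with truncated normal demand rules out this exception. For uniform demand and an equal split, we obtain a necessary and sufficient condition.

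3. **The number of launches can be small.** For uniform demand, an equal split, tight capacity and bounded parameters, crossing a fixed neighborhood takes $\Theta(1/\sigma)$ launches, where $\sigma$ is an explicit measure of heterogeneity (Theorem 3). For heterogeneous items with correctly specified widths, this is $\Theta(1)$ under PR and $\Theta(N)$ under IR with $N$ items.

Section 1.1 reviews related work. Sections 2 and 3 set up the model and the experiments. Section 4 states the results, Section 5 gives a cycle of three tests, and Section 6 concludes. Proofs are in the appendices.

### 1.1 Related Works

**Bias and launch decisions.** The closest work is Chen et al. (2025), whose pairwise design builds on Johari et al. (2022) and Bajari et al. (2023). Dhaouadi et al. (2023) show that interference can reverse the sign of a price experiment. Johari et al. (2024) identify treatments for which a biased test still supports good decisions. These papers compare one estimate with one true effect. Sign errors alone do not imply cycles: switchbacks make sign errors in our model and never cycle.

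**Repeated experiments.** Wager and Xu (2021) and Bright et al. (2022) use the structure of a market to correct experimental estimates. Light and Wang (2026) show that the correlation between competing sellers' experiments determines the equilibrium that their prices reach, under stability conditions. Correlations are also the relevant feature of a design in our analysis, but we study a single firm and ask whether its comparisons are consistent at all. Kessler (2026) studies teams that choose their tests strategically.

**Intransitivity and integrability.** Our conclusions are analogues of McKelvey's (1976) chaos theorem for majority voting, and Schofield (1978) studied local voting cycles by differential-geometric methods. The connection between integrability and accessibility goes back to Carathéodory (1909), and we use it through Sussmann's (1973) orbit theorem. Symmetry of a Jacobian is the usual criterion for a potential game (Monderer and Shapley, 1996). What we add is the determination of which experiments and demand distributions are integrable, and the bounds on the number of launches. We know of no earlier chaos theorem for randomized experiments.

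## 2 Model Formulation

### 2.1 System Dynamics

There are $N$ items, $T\ge2$ periods and a shared capacity $B$. Item $n$ has price $b_n$, ordering cost $c_n$ and holding cost $h_n$, with $b_n>c_n\ge0$ and $h_n\ge0$. Put $m_n=b_n-c_n$ and $M_n=m_n+h_n$. Demand $D_{n,t}$ has distribution function $F_n$ and is at least a constant $\underline d>0$.

In period $t$, inventory is raised from $I_{n,t}$ to $S_{n,t}$, subject to $\sum_nS_{n,t}\le B$. Unmet demand is lost, so $I_{n,t+1}=(S_{n,t}-D_{n,t})^+$. We start from $I_{n,1}=0$ and salvage the final stock at cost. The profit of a cell is

$$R_{n,t}=m_nS_{n,t}-M_n(S_{n,t}-D_{n,t})^+ +c_nI_{n,t}-c_nI_{n,t+1}\mathbf 1\{t<T\}.\tag{1}$$

Write $\ell_n(s)=\mathbb E(s-D_{n,t})^+$ and $r_n(s)=m_ns-M_n\ell_n(s)$.

### 2.2 Forecasts and the Inventory Policy

The planner follows the myopic rule of Chen et al., treating demand as uniform with mean $\hat\mu_n$ and half-width $\hat\alpha_n>0$. The widths stay fixed and the means are revised. We identify a *forecast* with its vector $a$ of unconstrained newsvendor quantities, and define

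$$a_n=\hat\mu_n+\hat\alpha_n\Big(\frac{2m_n}{M_n}-1\Big),\qquad k_n=\frac{2\hat\alpha_n}{M_n},\qquad K=\sum_nk_n,\qquad \pi_n=\frac{k_n}{K}.$$

When capacity binds, the planner's multiplier and order-up-to levels are

$$\lambda(a)=\frac{\sum_na_n-B}{K},\qquad S_n(a)=a_n-k_n\lambda(a).\tag{2}$$

These formulas apply as long as $\lambda(a)<\min_nm_n$ and the initial inventory does not exceed $S(a)$.

**Assumption 1 (Operating range).** Each $F_n$ has a positive $C^\infty$ density $f_n$ on an open interval $J_n\subset(0,\infty)$. Forecasts lie in a nonempty open convex set $\mathcal A$ on which $0<\lambda(a)<\min_nm_n$ and $S_n(a)\in J_n$ for all $n$.

This assumption holds throughout. The largest such $\mathcal A$ produces every allocation in $\prod_nJ_n$ that fills the warehouse.

## 3 Treatment Effect Estimator and Experimental Designs

**Tests.** A test compares an incumbent $a$ with a challenger $a'$ over a fresh run of $T$ periods. For $w\in\{0,1\}^N$, let $a^w_n=a_n+w_n(a_n'-a_n)$. The pair is *admissible* if every $a^w$ lies in $\mathcal A$ and

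$$S_n(a^w)-S_n(a^{w'})\le\underline d\qquad\text{for all }n,w,w'.$$

This is the no-overshoot condition of Chen et al. It holds for all sufficiently close pairs, uniformly on compact subsets of $\mathcal A$. By induction on $t$, an admissible test with assignment $W_t$ stocks exactly $S(a^{W_t})$ in period $t$.

**Global treatment effect.** The inventory terms in (1) telescope. Hence the global treatment effect (GTE) is $V(a')-V(a)$, where $V(a)=N^{-1}\sum_nr_n(S_n(a))$.

**Experimental design.** A design is a distribution of $W\in\{0,1\}^{N\times T}$, independent of demand, with $\mathbb P(W_{n,t}=1)=p\in(0,1)$ for every cell. It is *balanced* if $W$ and $1-W$ have the same law. It is a *switchback* if all items share one assignment in each period, with any dependence across periods. Define

$$\rho_{nj}=\frac1T\sum_{t=1}^T\mathrm{Corr}(W_{n,t},W_{j,t}),\qquad 
\tau_{nj}=\frac1T\sum_{t=1}^{T-1}\big[\mathrm{Corr}(W_{n,t},W_{j,t})-\mathrm{Corr}(W_{n,t+1},W_{j,t})\big].$$

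A design is a switchback exactly when every $\rho_{nj}$ equals one.

SW draws one independent assignment per period, IR one per item, and PR one per cell. Both IR and PR have $\rho=\mathrm{Id}$ and $\tau=\theta\,\mathrm{Id}$, where

$$\theta=0\ \text{ for IR},\qquad \theta=(T-1)/T\ \text{ for PR}.$$

**IPW estimator.** The inverse-probability-weighted estimate and its expectation, which we call the *lift*, are

$$\widehat{\mathrm{GTE}}=\frac1{NT}\sum_{n,t}\xi_{n,t}R_{n,t},\qquad \xi_{n,t}=\frac{W_{n,t}-p}{p(1-p)},\qquad L(a,a')=\mathbb E\,\widehat{\mathrm{GTE}}.$$

**Launch sequences.** A *launch* replaces $a$ by $a'$, where the pair is admissible and $L(a,a')>0$. A *chain* is a finite, nonempty sequence of consecutive launches. A *cycle* is a chain that ends where it began. We say that $a$ *leads to* $a'$ if, for every $\varepsilon>0$, some chain from $a$ to $a'$ has all its steps shorter than $\varepsilon$.

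Small revisions are governed by the vector field

$$\omega_j(a)=\sum_n(\delta_{nj}-\pi_n)\Big[\rho_{nj}\,r_n'(S_n(a))-c_n\tau_{nj}F_n(S_n(a))\Big],\tag{3}$$

where $\delta_{nj}$ is the Kronecker delta.

**Lemma 1 (Lift of a test).** *For every design and every admissible pair:*

1. *$N L(a,a')=\omega(a)\cdot(a'-a)+O(|a'-a|^2)$ as $a'\to a$, uniformly for $a$ in compact subsets of $\mathcal A$.*
2. *If each $f_n$ is constant on $J_n$ and the design is balanced, then $N L(a,a')=\omega\big(\tfrac{a+a'}2\big)\cdot(a'-a)$.*

Let $\mathcal Z=\{a\in\mathcal A:\omega(a)=0\}$. We call a design **chaotic** if every forecast in $\mathcal A\setminus\mathcal Z$ leads to every forecast in $\mathcal A\setminus\mathcal Z$.

## 4 Analysis of Launch Sequences under Different Designs

Table 1 summarizes the results. The *benchmark model* is the one analyzed by Chen et al.: demand is uniform with half-width $\alpha_n$, and $\hat\alpha_n=\alpha_n$.

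| Design | Benchmark model | Some $\log f_n$ is affine on no interval |
|---|---|---|
| Any switchback | No cycles | No cycles |
| IR | Chaotic unless all $k_n$ are equal | Chaotic |
| PR | Chaotic unless all $(1-\pi_n)(1+\theta c_n/M_n)$ are equal | Chaotic |
| Any other design | Chaotic for almost all parameters | Not studied |

*Table 1. Results for $N\ge6$. In the exceptional cases, IR and PR with $p=1/2$ have no cycles.*

### 4.1 Switchback Designs

For a switchback, all $\tau_{nj}$ equal one number $\tau_0\ge0$. Let $C(a)=N^{-1}\sum_nc_n\ell_n(S_n(a))$ be the average value of leftover stock.

**Proposition 1 (Switchbacks climb a score).** *For every switchback and every admissible pair,*

$$L(a,a')=(V-\tau_0C)(a')-(V-\tau_0C)(a).$$

*There are no cycles, and every chain from $a$ to $a'$ satisfies $V(a')>V(a)-\tau_0C(a)$.*

For SW, this identity rearranges the bias formula in Theorem 1 of Chen et al. It implies that the biases of successive tests telescope, so the loss bound does not grow with the number of launches.

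### 4.2 Arbitrary Designs under Uniform Demand

Suppose each $f_n$ is constant on $J_n$. Then $\omega$ is affine, with Jacobian $-H$ given by

$$H_{ji}=\sum_nf_n\,(M_n\rho_{nj}+c_n\tau_{nj})(\delta_{nj}-\pi_n)(\delta_{ni}-\pi_n).\tag{4}$$

**Theorem 1 (Only switchbacks are safe from cycles).** *Suppose each $f_n$ is constant on $J_n$.*

1. *If $H$ is symmetric and the design is balanced, then $L(a,a')=\Psi(a')-\Psi(a)$ on admissible pairs for some function $\Psi$. There are no cycles.*
2. *If $H$ is not symmetric and has rank at least four, the design is chaotic. The set $\mathcal Z$ lies in an affine subspace of codimension at least four.*
3. *Let $N\ge6$, and fix any design that is not a switchback. In the benchmark model, the hypothesis of part 2 holds for Lebesgue-almost every $(\alpha_n,b_n,c_n,h_n)_{n\le N}$, whatever the demand means and the capacity.*

Part 3 covers cluster designs, stratified designs and nontrivial mixtures of a switchback with item-level randomization. Reducing the bias of each test by such means does not generically remove chaos. A chaotic design has cycles, and repeating a cycle makes the sum of the lifts arbitrarily large while the deployed forecast keeps returning to its starting point.

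### 4.3 Item-Level and Pairwise Randomization under General Demand

For IR and PR, (3) reduces to $\omega_n(a)=y_n(S_n(a))$, where

$$y_n(s)=(1-\pi_n)\big[m_n-(M_n+\theta c_n)F_n(s)\big].$$

Call an instance *degenerate* if there are constants $\beta,\zeta$ such that every $y_n$ satisfies

$$k_ny_n'=\beta y_n+\zeta\tag{5}$$

on some nonempty open subinterval of $J_n$. When the densities are constant, put

$$\gamma_n=-k_ny_n'=(1-\pi_n)\,k_nf_n\,(M_n+\theta c_n).$$

**Theorem 2 (Chaos under IR and PR).** *Let $N\ge5$ and $p\in(0,1)$. Under IR or PR, the design is chaotic in every nondegenerate instance. The set $\mathcal Z$ lies in a line, and it is empty for all but at most one value of $B$. In particular:*

1. *The design is chaotic if, for at least one item, $\log f_n$ is affine on no subinterval of $J_n$.*
2. *If the densities are constant and $p=1/2$, the design is chaotic if and only if the $\gamma_n$ are not all equal. If they are all equal, there are no cycles.*

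Part 1 applies as soon as one item has truncated normal or truncated lognormal demand.

The mechanism is visible in (2). Adding the same multiple of $k_n$ to every $a_n$ changes no order after full deployment. During a test, however, the inflated items take space from the others, so the test reports a lift. Its size depends on the current allocation. A sequence of challengers can therefore inflate the forecast where this lift is large and undo the inflation where it is small. The surplus pays for revisions that reduce profit.

### 4.4 The Number of Launches

Theorems 1 and 2 allow long chains with very small lifts. We now allow steps of any size within a fixed box and count the launches. For a vector $x$, write $\langle x\rangle=\sum_n\pi_nx_n$, and multiply vectors coordinatewise. Let

$$\sigma=\big\langle\,|\gamma-\langle\gamma\rangle|\,\big\rangle.$$

**Assumption 2 (Bounded parameters and tight capacity).** The densities are constant, $\mathcal A=\{a:|a_n-a_n^\circ|<\eta k_n\text{ for all }n\}$, and all pairs in $\mathcal A$ are admissible. For some $\Lambda\ge1$ and all $n$,

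$$\eta,\gamma_n\in[1/\Lambda,\Lambda],\qquad \pi_n\le\tfrac14,\qquad |\omega_n(a^\circ)|\le\Lambda,\qquad \langle\omega(a^\circ)\rangle\ge1/\Lambda.$$

The last condition says that a common inflation of the forecast wins its test. At the true forecast in the benchmark model, $\omega_n=(1-\pi_n)(\lambda-\theta c_nF_n(S_n))$, so it requires a sufficiently large shadow price.

Define the inner box $\mathcal A_0=\{a:|a_n-a_n^\circ|\le\epsilon k_n\text{ for all }n\}$, where $\epsilon=1/(120\Lambda^3)$.

**Theorem 3 (Tight bound on the number of launches).** *Consider IR or PR with $p=1/2$, under Assumption 2 and with $\sigma>0$. There is a constant $\kappa$, depending only on $\Lambda$, such that:*

1. *Any forecast in $\mathcal A_0$ is joined to any forecast in $\mathcal A_0$ by a chain of at most $\kappa/\sigma$ launches. Each has lift at least $\sigma K/(\kappa N)$.*
2. *Some forecast in $\mathcal A_0$ cannot be reached from $a^\circ$ in fewer than $1/(\kappa\sigma)$ launches.*
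3. *There is no cycle in which every lift exceeds $\sigma\eta^2K/N$.*

Consider the benchmark model with $\Lambda$ fixed and the $k_n$ bounded above and away from zero.

- Under IR, $\gamma_n=1-k_n/K$. If the weighted mean absolute deviation of the $k_n$ stays away from zero, $\Theta(N)$ launches are needed.
- Under PR, $\gamma_n=1+\theta c_n/M_n+O(1/N)$. If the weighted mean absolute deviation of the ratios $c_n/M_n$ stays away from zero, a bounded number of launches suffices for all large $N$ and every $T$.

Thus PR, which Chen et al. recommend under tight capacity, is the easier of the two to lead astray.

**Remark 1 (Sampling error).** Suppose also that all demands are independent, that prices, costs, stock levels and the $k_n$ are uniformly bounded, and that $K/N$ is bounded below. Under PR, changing one $D_{n,t}$ changes two bounded rewards. Changing one $W_{j,t}$ changes one weight and moves the period-$t$ stock vector by at most $2|a_j'-a_j|$ in $\ell_1$ norm. Either change moves $\widehat{\mathrm{GTE}}$ by $O(1/(NT))$. By the bounded-differences inequality (McDiarmid, 1989), each test in part 1 reports at least half its lift, except with probability $\exp(-\Omega(\sigma^2NT))$. More data therefore make these launches more certain.

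## 5 Numerical Example

Take the benchmark model with $N=3$, $T=21$, $B=450$ and $p=1/2$. All demands are uniform on $[100,200]$. Let $h_n=1$, $c=(2.1,2.1,10.5)$ and $b_n=c_n+9$. Consider three forecasts.

| Forecast | Means $\hat\mu$ | $\lambda$ | Stock levels |
|---|---|---|---|
| 1 (the truth) | (150, 150, 150) | 4 | (150, 150, 150) |
| 2 | (180, 140, 160) | 5 | (170, 130, 150) |
| 3 | (171, 171, 201) | 7.1 | (140, 140, 170) |

Every mixture of these forecasts has its multiplier in $[3.6,7.4]$ and its stock levels in $[116,188]$, so all three tests are admissible. Under PR, $(M_n+\theta c_n)_n=(12,12,20)$. Lemma 1 gives, for example,

$$L(1,2)=\tfrac29\,(1.8,\ 4.2,\ -1)\cdot(30,\ -10,\ 10)=\tfrac49.$$

The remaining entries of Table 2 are computed in the same way.

| Test | GTE | SW lift | IR lift | PR lift |
|---|---|---|---|---|
| 1 → 2 | −40/3 | −16 | 160/9 | 4/9 |
| 2 → 3 | 10/3 | −28 | 524/9 | 14/15 |
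| 3 → 1 | 10 | 44 | −76 | 2/5 |
| Sum | 0 | 0 | 0 | **16/9** |

*Table 2. Exact lifts around a loop.*

SW and IR each get one sign wrong, but their lifts sum to zero. For IR this is because the $k_n$ are equal. Under PR, every challenger wins and the firm ends where it started.

## 6 Conclusion

A design with small bias in one test can still fail to rank forecasts consistently. Within the model studied here, our results suggest the following.

- **Do not add up IR or PR lifts.** Their sum can grow without bound while profit does not change.
- **Confirm launches with a switchback.** If every launch must win the same switchback design, cycles are impossible and Proposition 1 bounds the total loss.
- **Otherwise, require a minimum lift.** In the setting of Theorem 3, a threshold of order $\sigma K/N$ prevents cycles, and a threshold of smaller order does not.

The theorems describe what a sequence of tests can certify when any revision of the means may be proposed. They do not say that a particular process for generating challengers will cycle. Restricted families of challengers, and arbitrary designs under non-uniform demand, remain open.

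## A Proofs for Section 3 and Section 4.1

Conditioning on $W$ in (1) gives, for an admissible pair,

$$NT\,L=\sum_n\sum_{t=1}^T\mathbb E\big[\xi_{n,t}\,r_n(S_n(a^{W_t}))\big]-\sum_nc_n\sum_{t=1}^{T-1}\mathbb E\big[(\xi_{n,t}-\xi_{n,t+1})\,\ell_n(S_n(a^{W_t}))\big].\tag{6}$$

We use the identities

$$\mathbb E\xi_{n,t}=0,\qquad \mathbb E|\xi_{n,t}|=2,\qquad \mathbb E[\xi_{n,s}W_{j,t}]=\mathrm{Corr}(W_{n,s},W_{j,t}),$$

together with $\partial S_n/\partial a_j=\delta_{nj}-\pi_n$ and $\ell_n'=F_n$.

### A.1 Proof of Lemma 1

For part 1, expand each function in (6) around $a$. The constant terms have mean zero, and the linear terms sum to $T\,\omega(a)\cdot(a'-a)$. The remainders are uniformly quadratic because the densities are bounded on compact subintervals of $J_n$.

For part 2, $r_n$ and $\ell_n$ are quadratic on $J_n$. A balanced design has $p=1/2$, so

$$a_j^{W_t}=\tfrac12(a_j+a_j')+\tfrac14\xi_{j,t}(a_j'-a_j).$$

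Expand (6) exactly around the midpoint. The terms of orders zero and two involve products of one or three weights $\xi$. These have mean zero, because $\xi$ and $-\xi$ have the same law. Since $\mathbb E[\xi_{n,s}\xi_{j,t}]/4=\mathrm{Corr}(W_{n,s},W_{j,t})$, the linear terms give the stated formula. ∎

### A.2 Proof of Proposition 1

Let $Z_t$ be the common assignment in period $t$. Every function $\varphi$ satisfies

$$\varphi(a^{W_t})=\varphi(a)+Z_t\big(\varphi(a')-\varphi(a)\big).$$

Substituting this into (6) gives the identity. Along a chain, $V-\tau_0C$ strictly increases, which excludes cycles. The loss bound follows from $\tau_0C(a')\ge0$. ∎

## B Proofs for Section 4.2 and Section 4.3

### B.1 An Accessibility Lemma

A *barrier* is a nonempty smooth hypersurface $\Sigma\subset\mathcal A\setminus\mathcal Z$ to which $\omega$ is everywhere normal. Let $D\omega$ denote the Jacobian of $\omega$.

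**Lemma 2.**

1. *At every point of a barrier, $v^\top(D\omega-D\omega^\top)v'=0$ for all $v,v'\perp\omega$.*
2. *If $\mathcal A\setminus\mathcal Z$ is connected and contains no barrier, the design is chaotic.*

*Proof.* For part 1, let $x(u_1,\dots,u_{N-1})$ parametrize the barrier, so that $\omega(x)\cdot\partial_ix=0$ for every $i$. Differentiate this identity in $u_j$, and subtract the same expression with $i$ and $j$ exchanged. The second derivatives of $x$ cancel, and the vectors $\partial_ix$ span $\omega^\perp$.

For part 2, we use the orbit theorem of Sussmann (1973). Given a family of smooth vector fields on a manifold, the *orbit* of a point is the set reached from it by following finitely many integral curves of the family, forward or backward. The theorem states that each orbit is a connected immersed submanifold to which all the fields are tangent.

*Step 1: There is one orbit.* On $O=\mathcal A\setminus\mathcal Z$, take the fields $X_{ij}=\omega_ie_j-\omega_je_i$, where the $e_i$ are the unit vectors. They span $\omega^\perp$ at each point, so every orbit has dimension at least $N-1$. A small piece of an orbit of dimension $N-1$ would be a barrier. Hence every orbit is open. The orbits partition the connected set $O$, so there is only one.

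*Step 2: There is a positive path.* Call a piecewise smooth path $x$ *positive* if $\omega(x)\cdot\dot x>0$ on each closed piece. Fix $a,a'\in O$, and put $a^-=a'-s\,\omega(a')$. For small $s>0$, continuity shows that the segment to $a'$ from any point sufficiently near $a^-$ lies in $O$ and is positive.

By Step 1, a concatenation of flows of the fields $\pm X_{ij}$ joins $a$ to $a^-$. Replace each field by $\pm X_{ij}+\nu\omega$, keeping the same flow times. For small $\nu>0$, continuous dependence on parameters shows that the new path stays in $O$ and ends near $a^-$. Along it, $\omega\cdot\dot x=\nu|\omega|^2>0$. Appending the final segment gives a positive path from $a$ to $a'$.

*Step 3: Discretization.* By compactness, $\omega\cdot\dot x\ge q$ along the path for some $q>0$. Subdivide each piece into equal, short parameter intervals. Consecutive points then form admissible pairs. By Lemma 1, a step over an interval of length $u$ has $NL\ge qu-O(u^2)$, which is positive for small $u$. ∎

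### B.2 Proof of Theorem 1

*Part 1.* If $H$ is symmetric, then $\omega/N$ is the gradient of a quadratic function $\Psi$. The midpoint rule is exact for quadratics, so Lemma 1 gives $L(a,a')=\Psi(a')-\Psi(a)$.

*Part 2.* The zero set of an affine map of rank at least four is empty or has codimension at least four. Hence $\mathcal A\setminus\mathcal Z$ is connected.

Suppose that $\Sigma$ is a barrier, and let $a\in\Sigma$. By Lemma 2, the nonzero antisymmetric matrix $A=H-H^\top$ vanishes as a bilinear form on $\omega(a)^\perp$. Writing $A$ in an orthonormal basis whose first vector is parallel to $\omega(a)$, we obtain

$$A=\omega(a)z^\top-z\,\omega(a)^\top\qquad\text{for some nonzero }z\perp\omega(a).$$

Thus the range of $A$ is a plane containing $\omega(a)$. This plane does not depend on $a$, so $\omega$ maps all of $\Sigma$ into it. Differentiating along $\Sigma$ shows that $H$ maps a subspace of dimension $N-1$ into the plane. Then $H$ has rank at most three, a contradiction. Lemma 2 now gives chaos.

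*Part 3.* In the benchmark model, $f_n=1/(k_nM_n)$. The entries of $H$ are therefore rational functions of $(\alpha_n,b_n,c_n,h_n)_n$, and they involve neither the demand means nor $B$. A rational function that is nonzero at one point vanishes only on a null set. It thus suffices to find one parameter point at which $H$ is asymmetric and has a nonzero $4\times4$ minor.

Set all $c_n=0$, and let $\Pi=\mathrm{diag}(\pi)$. Then (4) becomes

$$H=(\mathrm{Id}-\rho\Pi)\,\mathrm{diag}(k)^{-1}(\mathrm{Id}-\pi\mathbf 1^\top)=\mathrm{diag}(k)^{-1}-\frac{\mathbf 1\mathbf 1^\top+\rho-\rho\pi\mathbf 1^\top}{K}.$$

The matrix $\rho$ is an average of correlation matrices. Hence $\rho\Pi$ is similar to the positive semidefinite matrix $\Pi^{1/2}\rho\Pi^{1/2}$, which has trace one. So $\mathrm{Id}-\rho\Pi$ has rank at least $N-1$. Since $\mathrm{Id}-\pi\mathbf 1^\top$ has rank $N-1$, the rank of $H$ is at least $N-2\ge4$.

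The design is not a switchback, so $\rho_{ij}<1$ for some $i,j$. We have

$$K(H_{ji}-H_{ij})=(\rho\pi)_j-(\rho\pi)_i\ \longrightarrow\ 1-\rho_{ij}>0\qquad\text{as }\pi\to e_j.$$

Taking $\alpha_j$ large enough gives the required point. ∎

### B.3 Proof of Theorem 2

Each $y_n$ is strictly decreasing on $J_n$, so it has at most one zero $s_n^*$ there. If $a\in\mathcal Z$, then $S(a)=s^*$. This forces $B=\sum_ns_n^*$ and confines $a$ to the line $s^*+\mathbb Rk$. In particular, $\mathcal A\setminus\mathcal Z$ is connected. By Lemma 2, it remains to show that a barrier $\Sigma$ can exist only in a degenerate instance.

*Step 1: Collinearity.* Put $q_j=k_jy_j'(S_j(a))$. Then

$$\frac{\partial\omega_j}{\partial a_i}=y_j'(S_j(a))\,\delta_{ij}-\frac{q_j}{K}.$$

Lemma 2 gives, at each point of $\Sigma$,

$$(q\cdot v)(\mathbf 1\cdot v')=(q\cdot v')(\mathbf 1\cdot v)\qquad\text{for all }v,v'\perp\omega.$$

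The linear forms $q$ and $\mathbf 1$ are therefore dependent on $\omega^\perp$. Equivalently, the vectors $\mathbf 1,\omega,q$ are linearly dependent.

Define plane curves $\Gamma_n(s)=(y_n(s),k_ny_n'(s))$, each with strictly decreasing first coordinate. We have shown that, for every $a\in\Sigma$, the $N$ points $\Gamma_n(S_n(a))$ are collinear.

*Step 2: Three curves share a line.* The linear part of $a\mapsto S(a)$ has a one-dimensional kernel. Its restriction to a tangent space of $\Sigma$ thus has rank at least $N-2\ge3$. After relabeling the items and shrinking $\Sigma$, we may assume that $(S_1,S_2,S_3)$ is a submersion from $\Sigma$ onto a product of open intervals $J_1'\times J_2'\times J_3'$.

Any three points, one on each arc $\Gamma_i(J_i')$, are then collinear. Two distinct points of the third arc determine a nonvertical line $\mathcal L$. Take any point of the first arc and any different point of the second. The line through them contains the whole third arc, so it equals $\mathcal L$. Hence the first two arcs lie on $\mathcal L$.

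*Step 3: All curves share this line.* Choose a nonempty connected open subset $\Sigma'\subset\Sigma$ on which $\Gamma_1(S_1)\ne\Gamma_2(S_2)$. On $\Sigma'$, these two points determine $\mathcal L$, so all $N$ points lie on $\mathcal L$.

No $S_n$ is constant on $\Sigma'$. For $n\le3$, this follows from the submersion property. For $n>3$, constancy would make $\omega$ parallel to $\nabla S_n=e_n-\pi_n\mathbf 1$, and hence $y_1(S_1)=y_2(S_2)$. This is impossible for distinct points on a nonvertical line.

Thus each $S_n(\Sigma')$ contains an open interval on which $\Gamma_n$ lies in $\mathcal L$. The equation of $\mathcal L$ is (5), so the instance is degenerate.

*Step 4: The two special cases.* Differentiating (5) gives $k_nf_n'=\beta f_n$. Hence $\log f_n$ is affine on the subinterval, which proves part 1.

If the densities are constant, (5) reads $-\gamma_n=\beta y_n+\zeta$. Since $y_n$ is not constant, this forces $\beta=0$ and equal $\gamma_n$. Conversely, $H_{ji}=\gamma_j(\delta_{ij}/k_j-1/K)$ is symmetric when the $\gamma_n$ are equal. IR and PR are balanced at $p=1/2$, so Theorem 1 excludes cycles, and hence chaos. ∎

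## C Proof of Theorem 3

Use the coordinates $x_n=(a_n-a_n^\circ)/k_n$, and put $g=\omega(a^\circ)$. By (2), $\omega_n=g_n-\gamma_n(x_n-\langle x\rangle)$. With $\bar x=(x+x')/2$, Lemma 1 gives

$$\frac NKL=\Big\langle(x'-x)\big(g-\gamma(\bar x-\langle\bar x\rangle\mathbf 1)\big)\Big\rangle.\tag{7}$$

### C.1 Upper Bound

*Step 1: Separating allocation from inflation.* Write $x=s+X\mathbf 1$, where $X=\langle x\rangle$ and $\langle s\rangle=0$. Define

$$Y(s)=\langle gs\rangle-\tfrac12\langle\gamma s^2\rangle,\qquad \phi(s)=\langle g\rangle-\langle\gamma s\rangle.$$

We use only vectors $s$ with $\|s\|_\infty\le2\epsilon$. For these, $|Y(s)|\le4\Lambda\epsilon$ and $\phi(s)\ge1/(2\Lambda)$. Equation (7) becomes

$$\frac NKL=\frac{\phi(s)+\phi(s')}2\,\big[X'-X-u(s,s')\big],\qquad u(s,s')=\frac{2\,(Y(s)-Y(s'))}{\phi(s)+\phi(s')}.\tag{8}$$

A step therefore wins exactly when $X$ increases by more than $u(s,s')$. The bounds above give $|u|\le\delta$, where $\delta=16\Lambda^2\epsilon$.

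*Step 2: Three allocations.* Let $v$ be an extreme point of the polytope

$$\{v\in[-1,1]^N:\langle v\rangle=\langle\gamma v\rangle=0\}.$$

At most two of its coordinates differ from $\pm1$. Since $\pi_n\le1/4$, we have $\langle v^2\rangle\ge1/2$. Replacing $v$ by $-v$ if necessary, assume $\langle gv\rangle\le0$.

Put $s^1=\epsilon v$ and $\phi_0=\langle g\rangle$. Then $\phi(s^1)=\phi(0)=\phi_0$, and

$$G:=-Y(s^1)\ge\frac{\epsilon^2}{4\Lambda}.$$

Next, let $z=\mathrm{sign}(\gamma-\langle\gamma\rangle)$ and $s^2=\epsilon(z-\langle z\rangle\mathbf 1)$. Then $\|s^2\|_\infty\le2\epsilon$ and $\phi(s^2)=\phi_0-\epsilon\sigma$.

Around the triangle $0\to s^1\to s^2\to0$, the last two steps have the same denominator in (8). Hence

$$\Delta:=-u(0,s^1)-u(s^1,s^2)-u(s^2,0)=\frac{G}{\phi_0-\epsilon\sigma/2}-\frac{G}{\phi_0}\ \ge\ \frac{\epsilon^3\sigma}{8\Lambda^3}.$$

Also $\Delta\le3\delta$, because $|u|\le\delta$.

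Traverse the triangle, changing $X$ by $u+\Delta/6$ at each step. By (8), all three steps win, each with $NL/K\ge\Delta/(12\Lambda)$. At the end, $s$ is back at zero and $X$ has *decreased* by $\Delta/2$.

*Step 3: The chain.* Every point of $\mathcal A_0$ has $|X|\le\epsilon$ and $\|s\|_\infty\le2\epsilon$. Proceed as follows.

1. Move from the initial forecast to $(s,X)=(0,3\delta)$.
2. Repeat the triangle until, at the end of a traversal, $X\le-3\delta$.
3. Move to the target forecast.

In the first and last moves, $X$ increases by at least $3\delta-\epsilon$. This exceeds $u$ by at least $\delta\ge\Delta/6$, so these moves satisfy the same lower bound on the lift.

Each traversal starts with $|X|\le3\delta$, and each of its steps changes $X$ by at most $3\delta/2$. It ends at $X\ge-9\delta/2$. Hence $|X|\le6\delta$ throughout, and

$$\|x\|_\infty\le6\delta+2\epsilon\le7\delta<1/\Lambda\le\eta.$$

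The chain therefore stays in $\mathcal A$. It has at most $2+3\lceil12\delta/\Delta\rceil\le51\delta/\Delta$ launches. The lower bound on $\Delta$ proves part 1.

### C.2 Lower Bound and Threshold

Define

$$\Psi(x)=\langle gx\rangle-\tfrac12\langle\gamma x^2\rangle+\tfrac12\langle x\rangle\langle\gamma x\rangle.$$

Expanding (7) gives

$$\frac NKL=\Psi(x')-\Psi(x)+\frac12\Big(\langle x\rangle\langle\gamma x'\rangle-\langle x'\rangle\langle\gamma x\rangle\Big).$$

The last term is unchanged when $\gamma$ is replaced by $\gamma-\langle\gamma\rangle\mathbf 1$. On $\mathcal A$, its absolute value is therefore at most $\sigma\eta^2$.

It follows that each launch lowers $\Psi$ by less than $\sigma\eta^2$. The point $x=s^1$ lies in $\mathcal A_0$ and satisfies $\Psi(s^1)-\Psi(0)=-G$. Reaching it from $a^\circ$ requires at least

$$\frac{G}{\sigma\eta^2}\ \ge\ \frac{\epsilon^2}{4\Lambda^3\sigma}$$

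launches, which proves part 2. Finally, a launch with $L>\sigma\eta^2K/N$ strictly increases $\Psi$, which proves part 3. ∎
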